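\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\LP}{{L^2(\mathbb{P})}}

\title{Optimal approximations of the Bayesian posterior for inverse problems with unknown smooth symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs posteriors are used in inverse problems when the noise distribution is unknown. We show that the weighted loss can be learned from a single data vector so that the Gibbs posterior is close, in total variation, to the Bayesian posterior computed with the true noise density. The noise is assumed to be i.i.d.\ and symmetric, with $\alpha+2$ moments and a bounded $\alpha$-H\"older score. The method uses $\alpha$ and a bound on the H\"older norm. The prior is arbitrary. The forward map has $D$ bounded components, and its range can be covered by $e^K$ sets of diameter $\sqrt K$. No identifiability or asymptotic normality is needed.

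Averaged over the prior and the noise, the error is at most of order $K/\sqrt D+\sqrt K\,D^{-\alpha/(2\alpha+3)}$, with an extra logarithm if $\alpha=3/2$. For noise classes with sufficiently large constants, we prove that no method has a smaller worst-case order. For $\alpha\ne3/2$, the true posterior can therefore be recovered in all such problems if and only if $K=o(D^{\min\{1/2,\,2\alpha/(2\alpha+3)\}})$. For $\alpha\ge 3/2$, recovery is possible from point measurements of any PDE solution in $H^\sigma$, with $\sigma$ larger than half the spatial dimension.
\end{abstract}

\section{Introduction}

A Bayesian inverse problem is specified by a forward model, a prior and a noise distribution \cite{stuart}. The last of these is often the least well known. Zou, Mukherjee, Antil and Aquino \cite{zou} proposed to do without it by using the Gibbs posterior \cite{bissiri}, in which the negative log-likelihood is replaced by a loss $l$ multiplied by a weight $W$. The reported uncertainty then depends on two subjective choices. Their rule for $W$ uses the posterior mean together with known moments of the noise. They asked whether the data alone can determine $W$, and whether features of the posterior other than its mean are useful for this purpose. Behind these questions lies a more basic one: how much of the Bayesian answer must be given up when the noise distribution is unknown?

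Our main contribution is a sharp answer for i.i.d.\ symmetric noise with a bounded $\alpha$-H\"older score and $\alpha+2$ moments. Suppose that there are $D$ scalar measurements, that the forward map is bounded, and that its range can be covered by $e^K$ sets of diameter $\sqrt K$. Given $\alpha$ and a bound on the H\"older norm, we learn the whole product $Wl$ from the residuals of two particles drawn from pilot Gibbs posteriors. For every prior, the resulting Gibbs posterior is within expected total variation distance of order
\begin{equation}\label{eq:intro}
\min\Big\{1,\ \frac{K}{\sqrt D}+\sqrt K\,D^{-\frac{\alpha}{2\alpha+3}}\Big\}
\end{equation}
of the posterior that uses the true noise density and the same data (Theorem~\ref{thm:upper}; a logarithm appears if $\alpha=3/2$). No method improves on \eqref{eq:intro} in the worst case over such problems, provided the constants defining the noise class are large enough (Theorem~\ref{thm:lower}). Tuning the weight of a fixed smooth loss over a bounded interval is in general not enough (Proposition~\ref{prop:weight}).

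Many rules for $W$ are available. Some target prediction \cite{grunwald}, including the cross-validation method of \cite{baek} for inverse problems. Others target coverage or match an asymptotic covariance \cite{syring,onizuka,tanaka}. For a fixed loss or a misspecified likelihood, there are normal limits in regular finite dimensional models \cite{marusic}, contraction rates in nonlinear inverse problems \cite{seizilles}, and comparisons with Gaussian models in high dimensions \cite{guionnet,reeves}. These results describe the posterior generated by the chosen loss. They do not recover the one generated by the true noise.

The closest earlier work concerns adaptation to an unknown error density. Stone \cite{stone} and Bickel \cite{bickel} showed that location and regression parameters can be estimated efficiently under unknown symmetric errors, and \cite{mammen} studies the second order cost in the location model. Bayesian versions were proved for linear regression \cite{chae1} and sparse linear regression \cite{chae2}. Losses have also been learned by score matching \cite{hyvarinen}, both for M-estimation \cite{feng} and for general Bayesian updating \cite{jewson}. In the Bayesian adaptation results, agreement with the true posterior comes from a common normal limit. Posteriors of ill-posed problems may be multimodal, may follow the prior in infinitely many directions, and need not have such a limit. We are not aware of an earlier adaptation theorem in this generality, or of a sharp bound on the admissible complexity.

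In this work, we compare the two posteriors directly. The main tool is a second moment estimate for sums over the residuals of a Gibbs particle, which we prove by removing two measurements at a time, as in the cavity method \cite{talagrand}. We use it twice: to show that the residuals of one particle can replace the unobserved noise, and to bound the effect of an error in the loss. The construction also uses cross-fitting \cite{schick}, a Stein discrepancy \cite{barp}, twicing kernels \cite{newey}, and the idea of an estimator that is accurate in a strong and a weak norm at once \cite{ritov}.

\section{Gibbs posterior with unknown noise}

Let $\Xi$ be a measurable space with a prior $\rho_0$, and let $\F:\Xi\to\R^D$ be measurable, with $D\ge4$. We observe
\[
d_j=\F_j(\xi^*)+\epsilon_j,\qquad j=1,\dots,D,
\]
where the $\epsilon_j$ are independent copies of a random variable $\epsilon$ with unknown density $f$. Repeated observations, if there are any, are stacked into $d$. The Gibbs posterior is proportional to $\exp(-Wl(\xi))\rho_0(d\xi)$. Only the product $Wl$ matters, so we absorb $W$ into the loss. Our target is the exact posterior
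\[
\rho_f(d\xi)\propto\prod_{j=1}^D f\big(d_j-\F_j(\xi)\big)\,\rho_0(d\xi).
\]
We write $\rho[g]=\int g\,d\rho$, $\TV$ for the total variation distance, and $|\cdot|$ for the Euclidean norm.

\begin{assumption}\label{as:model}
We have $|\F_j(\xi)-\F_j(\xi')|\le R$ for all $j,\xi,\xi'$. For some $K\ge1$, there is a partition of $\Xi$ into at most $e^K$ measurable cells whose images under $\F$ have Euclidean diameter at most $\sqrt K$.
\end{assumption}

The number $K$ plays the role of an effective dimension. It depends only on the set of possible predictions, and we bound it for several models in Section~\ref{sec:examples}.

For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $C^\alpha$ be the space of functions on $\R$ with finite norm
\[
\|w\|_\alpha=\sum_{i=0}^k\sup|w^{(i)}|+\sup_{x\ne y}\frac{|w^{(k)}(x)-w^{(k)}(y)|}{|x-y|^{\alpha-k}}.
\]
For integrable $v$ we use the weak norm $\|v\|_*=\sup\{|\int vw|:\|w\|_\alpha\le1\}$.

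\begin{assumption}\label{as:noise}
The density $f$ is even, positive and continuously differentiable. Its score $\psi_f=-f'/f$ satisfies $\|\psi_f\|_\alpha\le L$, and $\E|\epsilon|^{\alpha+2}\le B$.
\end{assumption}

We call this class $\mathcal N(\alpha,L,B)$. For suitable constants it contains logistic densities, Student densities with more than $\alpha+2$ degrees of freedom, and symmetric finite mixtures of their translates. It does not contain the Gaussian, whose score is unbounded; see Section~\ref{sec:dither} for that case. Some restriction such as symmetry is needed, since a shift of the noise cannot be distinguished from a constant added to $\F$.

Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\alpha,L,B,R$. The identity
\begin{equation}\label{eq:ratio}
\frac{f(y+z)}{f(y)}=\exp\Big(-\int_0^z\psi_f(y+u)\,du\Big)
\end{equation}
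shows that, on $[y-R-1,y+R+1]$, we have $f\asymp f(y)$ and both $f$ and $f'$ have $\alpha$-H\"older norm at most $Cf(y)$. Together with the moment bound and the Cauchy--Schwarz inequality, it gives
\begin{equation}\label{eq:tails}
f\le C,\qquad f\ge c\ \text{ on }[-R,R],\qquad \int_{|y|\ge T}\sqrt{f}\lesssim(1+T)^{-(\alpha+1)/2}\quad(T\ge0).
\end{equation}

For an even $C^1$ function $\phi$ with bounded derivative, let $G_\phi(u)=\E[\phi(\epsilon-u)-\phi(\epsilon)]$. By symmetry $G_\phi(0)=G_\phi'(0)=0$, and
\begin{equation}\label{eq:G}
G_\phi''(u)=\E[\phi'(\epsilon-u)\psi_f(\epsilon)].
\end{equation}
There is $c_0>0$ such that $G_\phi(u)\ge2c_0u^2$ for $|u|\le R$ when $\phi=\log\cosh$ or $\phi=-\log f$. In the first case, $G_\phi''(u)=\E\cosh^{-2}(\epsilon-u)\ge c$. In the second case, $G_\phi(u)$ is the Kullback--Leibler divergence between $f$ and $f(\cdot-u)$. Their total variation distance is at least $\mathbb P(|\epsilon|\le|u|/2)\ge c|u|$, and Pinsker's inequality applies. We call an even loss $\phi$ \emph{admissible} if
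\[
\|\phi'\|_\alpha\le\max\{5L,\|\tanh\|_\alpha\},\qquad G_\phi(u)\ge c_0u^2\quad\text{for }|u|\le R .
\]
By \eqref{eq:G}, an admissible loss also satisfies $G_\phi(u)\le Cu^2$.

\section{Stability of the Gibbs posterior}\label{sec:stability}

We now fix $\xi^*$ and set $h(\xi)=\F(\xi)-\F(\xi^*)$, so that the residuals at $\xi$ are $\epsilon_j-h_j(\xi)$. For a probability measure $\pi$ on $\Xi$, define
\[
\Xi_*=\{\xi:|h(\xi)|\le\sqrt K\},\qquad K_\pi=K+\log\frac1{\pi(\Xi_*)},\qquad K_*=K_{\rho_0}.
\]
Throughout this section, Assumptions~\ref{as:model} and~\ref{as:noise} hold, $\pi$ is deterministic with $K_\pi<\infty$, $\phi$ is a deterministic admissible loss, and $J\subseteq\{1,\dots,D\}$. We write $h_J=(h_j)_{j\in J}$ and study
\begin{equation}\label{eq:gibbs}
\rho(d\xi)\propto e^{H(\xi)}\pi(d\xi),\qquad H=\sum_{j\in J}X(\epsilon_j,h_j),\qquad X(x,u)=\phi(x)-\phi(x-u).
\end{equation}
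The first lemma is a version of the usual entropy and prior mass argument \cite{ghosal}.

\begin{lemma}\label{lem:conc}
We have $\E\rho[|h_J|^4]\lesssim K_\pi^2$.
\end{lemma}

\begin{proof}
Write $H=N-G$ with $G=\sum_{j\in J}G_\phi(h_j)$. Then $N$ is centered and $c_0|h_J|^2\le G\le C|h_J|^2$. Since $\phi$ is Lipschitz, Hoeffding's lemma gives
\[
\E e^{\lambda(N(\xi)-N(\xi'))}\le e^{C\lambda^2|h_J(\xi)-h_J(\xi')|^2}\quad(\lambda\in\R),\qquad N(\xi^*)=0 .
\]
Choose one point in each cell, and let $\bar\xi$ be the chosen point in the cell of $\xi$. Put
\[
Y=\int e^{N(\xi)-N(\bar\xi)}\pi(d\xi),\qquad M=\max_{\bar\xi}\Big(N(\bar\xi)-\frac{c_0}4|h_J(\bar\xi)|^2\Big).
\]
Then $\E Y\le e^{CK}$, and $\E e^{\lambda M}\le e^K$ for a small constant $\lambda>0$. By Markov's inequality, the positive parts of $\log Y$ and $M$ have $\LP$ norm at most $CK$. Since $|h_J(\xi)|^2\ge\frac12|h_J(\bar\xi)|^2-K$,
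\[
\int e^{H+c_0|h_J|^2/2}\,d\pi\le Ye^{M+CK}.
\]
Let $Z$ be the average of $N$ under $\pi(\cdot\,|\,\Xi_*)$. Then $\E Z^2\le CK$, and by Jensen's inequality
\begin{equation}\label{eq:evidence}
\log\int_{\Xi_*}e^H\,d\pi\ge-CK_\pi-|Z| .
\end{equation}
Hence $T=\log\rho[e^{c_0|h_J|^2/2}]\ge0$ satisfies $\E T^2\lesssim K_\pi^2$. Finally, $\rho(c_0|h_J|^2/2>T+x)\le e^{-x}$ for $x>0$, so $\rho[|h_J|^4]\lesssim1+T^2$.
\end{proof}

The next lemma is the key estimate. A Gibbs particle depends on all of the noise, but its distribution is a smooth function of each $\epsilon_j$. As a result, the correlations between its residuals are controlled by a weak norm of the test function.

\begin{lemma}\label{lem:cavity}
Let $a$ be an even $C^1$ function with bounded derivative, and suppose that
\begin{equation}\label{eq:weak}
|\E[a'(\epsilon-u)w(\epsilon)]|\le\eta\|w\|_\alpha\qquad\text{for all }|u|\le R,\ w\in C^\alpha .
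\end{equation}
Put $A(x,u)=a(x-u)-a(x)$ and $V(u)=\E A(\epsilon,u)^2$. Then
\[
\E\rho\Big[\Big(\sum_{j\in J}A(\epsilon_j,h_j)\Big)^2\Big]\lesssim\sum_{j\in J}\E\rho[V(h_j)]+\eta^2K_\pi^2 .
\]
\end{lemma}

\begin{proof}
Define the linear functional $\ell_u(w)=\E[A(\epsilon,u)w(\epsilon)]$. Integrating \eqref{eq:weak}, and using \eqref{eq:G} for $\ell_u(1)=G_a(u)$, we obtain
\begin{equation}\label{eq:ell}
|\ell_u(w)|\le\eta|u|\,\|w\|_\alpha,\qquad|\ell_u(1)|\le L\eta u^2\qquad(|u|\le R).
\end{equation}
Also $\|X(\cdot,u)\|_\alpha\le C|u|$, because $X(x,u)=\int_0^u\phi'(x-z)\,dz$. In particular, if $\mu$ is obtained from \eqref{eq:gibbs} by deleting one or two terms of $H$, then
\begin{equation}\label{eq:compare}
c\mu\le\rho\le C\mu,
\end{equation}
and $\mu$ is independent of the deleted noise variables. Write $A_j=A(\epsilon_j,h_j)$. Deleting the $j$th term gives
\[
\E\rho[A_j^2]\lesssim\E\mu[A_j^2]=\E\mu[V(h_j)]\lesssim\E\rho[V(h_j)].
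\]

Now let $i\ne j$, delete both terms, and condition on the remaining noise. Write $X_i=X(x,h_i(\xi))$ and $X_j=X(y,h_j(\xi))$. For $p,q\in[0,1]$ set
\[
Q_{p,q}(x,y;\xi)=\frac{e^{pX_i+qX_j}}{\mu[e^{pX_i+qX_j}]} .
\]
The conditional expectation of $\rho[A_iA_j]$ equals $\mu[(\ell_{h_i}\otimes\ell_{h_j})Q_{1,1}]$, where the two functionals act on $x$ and $y$ respectively.

We measure functions of $(x,y)$ in the mixed norm $\|\cdot\|_{\alpha,\alpha}$ of $C^\alpha(\R;C^\alpha)$. A product $w(x)w'(y)$ has norm $\|w\|_\alpha\|w'\|_\alpha$. The Leibniz rule, applied in one variable at a time, gives $\|QQ'\|_{\alpha,\alpha}\lesssim\|Q\|_{\alpha,\alpha}\|Q'\|_{\alpha,\alpha}$. The quotient rule, applied in the same way, shows that $1/Q$ has bounded norm if $Q$ has bounded norm and $Q\ge c$. Hence $\|Q_{p,q}\|_{\alpha,\alpha}\le C$. With $Q=Q_{p,q}$,
\begin{align*}
\partial_pQ&=Q\,(X_i-\mu[QX_i]),\\
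\partial_p\partial_qQ&=Q\,\big\{(X_i-\mu[QX_i])(X_j-\mu[QX_j])-\mu[QX_iX_j]+\mu[QX_i]\mu[QX_j]\big\}.
\end{align*}
Writing $b_i=|h_i|+\mu[|h_i|]$, and likewise $b_j$, we conclude that
\[
\|\partial_pQ\|_{\alpha,\alpha}\lesssim b_i,\qquad\|\partial_qQ\|_{\alpha,\alpha}\lesssim b_j,\qquad\|\partial_p\partial_qQ\|_{\alpha,\alpha}\lesssim b_ib_j+\mu[|h_ih_j|].
\]
In the decomposition
\[
Q_{1,1}=1+\int_0^1\partial_pQ_{p,0}\,dp+\int_0^1\partial_qQ_{0,q}\,dq+\int_0^1\!\!\int_0^1\partial_p\partial_qQ_{p,q}\,dp\,dq,
\]
the second term does not depend on $y$ and the third does not depend on $x$. We use the second bound of \eqref{eq:ell} in each variable in which a term is constant, and the first bound otherwise. This gives
\[
|(\ell_{h_i}\otimes\ell_{h_j})Q_{1,1}|\lesssim\eta^2|h_ih_j|\big(b_ib_j+\mu[|h_ih_j|]\big).
\]
We have $|h_i|b_i\lesssim h_i^2+\mu[h_i^2]$ and $\mu[|h_ih_j|]^2\le\mu[h_i^2h_j^2]$. Integrating with respect to $\mu$ and using \eqref{eq:compare} therefore yields
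\[
|\E\rho[A_iA_j]|\lesssim\eta^2\,\E\big(\rho[h_i^2h_j^2]+\rho[h_i^2]\rho[h_j^2]\big).
\]
The sum over $i\ne j$ is at most $C\eta^2\E\rho[|h_J|^4]$, and Lemma~\ref{lem:conc} applies.
\end{proof}

\section{Choosing the loss function from a particle}\label{sec:learning}

Let $t\le1$ be the smallest integer power of $2$ that is at least $D^{-1/(2\alpha+3)}$. Set $\lambda_D=\log D$ if $\alpha=3/2$ and $\lambda_D=1$ otherwise, and let
\[
r_D=t^\alpha,\qquad\eta_D=\lambda_DD^{-1/2}+t^{2\alpha}.
\]
We will estimate the score to accuracy $r_D$ in $L^2(f)$ and, simultaneously, to accuracy $\eta_D$ in the weak norm. The lemmas of this section use Assumptions~\ref{as:model} and~\ref{as:noise} and the condition
\begin{equation}\label{eq:regime}
K_*\le\min\{\sqrt D,\ t^{-2\alpha}\}.
\end{equation}
Our final error bound is trivial when \eqref{eq:regime} fails.

\subsection{Residuals of a single particle}

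Let $J$ be a set of at least $D/3$ measurements. Draw one particle $\tilde\xi$ from the pilot Gibbs posterior
\begin{equation}\label{eq:pilot}
\rho(d\xi)\propto\exp\Big(-\sum_{j\in J}\log\cosh\big(d_j-\F_j(\xi)\big)\Big)\rho_0(d\xi).
\end{equation}
Let $P$ be the empirical distribution of the $2|J|$ numbers $\pm(d_j-\F_j(\tilde\xi))$, $j\in J$. Fix a smooth even kernel $\kappa$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put
\[
\kappa_s=s^{-1}\kappa(\cdot/s),\qquad\tilde f_s=P*\kappa_s,\qquad\nu_s=\tilde f_s-f*\kappa_s .
\]
For $0<s\le1$ and $m\in\{0,1\}$, Taylor's formula and \eqref{eq:ratio} give
\begin{equation}\label{eq:bias}
\sup|w-w*\kappa_s|\lesssim s^\alpha\|w\|_\alpha,\qquad|f^{(m)}-f^{(m)}*\kappa_s|\lesssim s^\alpha f .
\end{equation}
The random error obeys the same bound as it would if the noise were observed.

\begin{lemma}\label{lem:resid}
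For $t\le s\le1$, $m\in\{0,1\}$ and $y\in\R$,
\[
\E|\nu_s^{(m)}(y)|^2\lesssim\frac{f(y)}{Ds^{2m+1}} .
\]
\end{lemma}

\begin{proof}
Let $a(x)=\frac12[\kappa_s^{(m)}(y-x)+\kappa_s^{(m)}(y+x)]$. In the notation of Lemma~\ref{lem:cavity},
\[
|J|\,\nu_s^{(m)}(y)=\sum_{j\in J}\big(a(\epsilon_j)-\E a(\epsilon)\big)+\sum_{j\in J}A\big(\epsilon_j,h_j(\tilde\xi)\big).
\]
By \eqref{eq:ratio}, $\E a(\epsilon-u)^2\lesssim f(y)s^{-2m-1}$ for $|u|\le R$. This bounds both the variance of $a(\epsilon)$ and $V(u)$. Let $\beta=\min\{\alpha,1\}$. Within distance $R+1$ of $\pm y$, the function $wf$ is $\beta$-H\"older with constant $Cf(y)\|w\|_\alpha$. Since $\int\kappa^{(m+1)}=0$, condition \eqref{eq:weak} holds with $\eta\lesssim f(y)s^{\beta-m-1}$. Lemma~\ref{lem:cavity} gives
\[
\E|\nu_s^{(m)}(y)|^2\lesssim\frac{f(y)}{Ds^{2m+1}}\Big(1+f(y)\frac{K_*^2s^{2\beta-1}}D\Big).
\]
If $\alpha\ge1/2$, then $K_*^2s^{2\beta-1}\le K_*^2\le D$. If $\alpha<1/2$, then $K_*^2s^{2\beta-1}\le t^{-2\alpha-1}\le D$. As $f$ is bounded, the lemma follows.
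\end{proof}

\subsection{The learned loss}

We form two preliminary estimates. The first is the density estimate
\[
\check f=P*T_t,\qquad\text{where }T_s=2\kappa_s-\kappa_s*\kappa_s .
\]
The second is a pointwise score estimate $\tilde\psi(y)$. With $s=s(y)=\min\{1,t(1+|y|)^{1/2}\}$, it is the number $-\tilde f_s'(y)/\tilde f_s(y)$ clipped to $[-L,L]$, and it is zero if $\tilde f_s(y)\le0$. We combine them in the convex objective
\begin{equation}\label{eq:objective}
\mathcal J(\psi)=\frac{\|\psi\check f+\check f'\|_*}{\eta_D}+\frac1{r_D}\Big(\int(\psi-\tilde\psi)^2\,|\tilde f_t|\Big)^{1/2}.
\end{equation}
Let $\hat\psi$ minimize $\mathcal J$, up to an additive error of one, over odd $\psi$ with $\|\psi\|_\alpha\le L$. The objective is continuous under locally uniform convergence, so $\hat\psi$ can be chosen measurably from a countable dense subset.

The first term of \eqref{eq:objective} measures the failure of the identity $\E[\psi(\epsilon)w(\epsilon)]=\E w'(\epsilon)$. For a fixed smooth loss $\phi$, imposing this identity for $\psi=W\phi'$ and the single function $w=\phi'$ gives the familiar weight $W=\E\phi''(\epsilon)/\E\phi'(\epsilon)^2$. Thus \eqref{eq:objective} extends the calibration of a weight to the whole loss.

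\begin{lemma}\label{lem:score}
The errors $\eta=\|(\hat\psi-\psi_f)f\|_*$ and $r=\|\hat\psi-\psi_f\|_{L^2(f)}$ satisfy
\[
\E\eta^2\lesssim\eta_D^2,\qquad\E r^2\lesssim r_D^2 .
\]
\end{lemma}

\begin{proof}
Put $e_s=\tilde f_s-f$ and
\[
E_1=\|\check f-f\|_*+\|\check f'-f'\|_*,\qquad E_2^2=\int(\tilde\psi-\psi_f)^2f,\qquad E_3^2=\int_{\{|e_t|>f/2\}}|e_t| .
\]
We bound these three quantities in turn.

Let $\delta_0$ be the unit mass at zero. We have $\delta_0-T_t=(\delta_0-\kappa_t)*(\delta_0-\kappa_t)$. Moving one factor onto the test function and using \eqref{eq:bias} gives $\|(f-f*T_t)^{(m)}\|_*\lesssim t^{2\alpha}$ for $m=0,1$. Next,
\[
T_1=\kappa_1*(2\delta_0-\kappa_1),\qquad T_s-T_{2s}=(\kappa_s-\kappa_{2s})*(2\delta_0-\kappa_s-\kappa_{2s}).
\]
We telescope over dyadic $s\in[t,1]$ and move the last factor of each term onto the test function. This gives
\[
\|(\check f-f*T_t)^{(m)}\|_*\lesssim\sum_ss^\alpha\int|\nu_s^{(m)}| .
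\]
By Minkowski's inequality, Lemma~\ref{lem:resid} and \eqref{eq:tails},
\[
\|E_1\|_\LP\lesssim t^{2\alpha}+D^{-1/2}\sum_ss^{\alpha-3/2}\lesssim\eta_D .
\]

At a point $y$, with $s=s(y)$, we have $|\tilde\psi-\psi_f|\lesssim(|e_s|+|e_s'|)/f$. Indeed, if $|e_s|\le f/2$, the error before clipping is $|e_s'+\psi_fe_s|/\tilde f_s$. Otherwise the error is at most $2L\le4L|e_s|/f$. Where $s(y)<1$, Lemma~\ref{lem:resid} and \eqref{eq:bias} now give
\[
f(y)\,\E(\tilde\psi-\psi_f)^2(y)\lesssim\frac1{Ds^3}+f(y)s^{2\alpha}\lesssim t^{2\alpha}\big[(1+|y|)^{-3/2}+(1+|y|)^\alpha f(y)\big].
\]
Where $s(y)=1$, the final bound holds because $|\tilde\psi-\psi_f|\le2L$ and $t^{2\alpha}(1+|y|)^\alpha\ge1$. Hence $\E E_2^2\lesssim r_D^2$.

The same estimates give $\E e_t^2\lesssim t^{2\alpha+2}f+t^{2\alpha}f^2$. For $|y|\le t^{-2}$ we bound the integrand of $E_3^2$ by $2e_t^2/f$. For $|y|>t^{-2}$ we use $\E|e_t|\lesssim t^\alpha\sqrt f$ and \eqref{eq:tails}. It follows that $\E E_3^2\lesssim r_D^2$.

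It remains to use the minimizing property. Since $\psi f+f'=(\psi-\psi_f)f$, every $\psi$ with $\|\psi\|_\alpha\le L$ satisfies
\[
\big|\,\|\psi\check f+\check f'\|_*-\|(\psi-\psi_f)f\|_*\big|\lesssim E_1 .
\]
The function $v=\psi-\tilde\psi$ is bounded by $2L$, so
\[
\Big|\int v^2|\tilde f_t|-\int v^2f\Big|\le\frac12\int v^2f+4L^2E_3^2 .
\]
Put $Z=1+E_1/\eta_D+(E_2+E_3)/r_D$. Taking $\psi=\psi_f$ in the last two displays gives $\mathcal J(\hat\psi)\le\mathcal J(\psi_f)+1\lesssim Z$. Taking $\psi=\hat\psi$ then gives $\eta\lesssim\eta_DZ$ and $r\lesssim r_DZ$. Since $\E Z^2\le C$, the lemma is proved.
\end{proof}

The complete method is as follows. It does not use $K$, $R$ or $B$.

\begin{algorithm}[Gibbs posterior with a learned loss]\label{alg}
The inputs are $d$, $\F$, $\rho_0$, $\alpha$ and $L$.
\begin{enumerate}
\item Split the measurements into fixed sets $J_1,J_2$ of sizes $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$.
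\item For $k=1,2$, draw one particle from \eqref{eq:pilot} with $J=J_k$. Compute $\hat\psi_k$ from \eqref{eq:objective} and set $\hat\phi_k(x)=\int_0^x\hat\psi_k$.
\item Return $\hat\rho(d\xi)\propto e^{-\hat l(\xi)}\rho_0(d\xi)$, where
\[
\hat l(\xi)=\sum_{j\in J_1}\hat\phi_2\big(d_j-\F_j(\xi)\big)+\sum_{j\in J_2}\hat\phi_1\big(d_j-\F_j(\xi)\big).
\]
\end{enumerate}
\end{algorithm}

\section{Accuracy of the learned Gibbs posterior}

We can now prove our main result. Define
\[
\Delta(K)=\lambda_D\frac K{\sqrt D}+\sqrt K\,D^{-\frac\alpha{2\alpha+3}} .
\]

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:model} and~\ref{as:noise} hold, and let $\rho_0$ be any prior. There is a constant $C=C(\alpha,L,B,R)$ such that, for every fixed $\xi^*$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:fixed}
\E\,\TV(\hat\rho,\rho_f)\le C\Delta(K_*).
\end{equation}
If $\xi^*$ is drawn from $\rho_0$, independently of the noise, then
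\begin{equation}\label{eq:average}
\E\,\TV(\hat\rho,\rho_f)\le C\Delta(K).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\xi^*$. We may assume \eqref{eq:regime}, since otherwise $\Delta(K_*)\ge c$. Let $g_1=\hat\phi_2+\log f$ and $g_2=\hat\phi_1+\log f$, and put
\[
U_k(\xi)=\sum_{j\in J_k}\big[g_k(\epsilon_j-h_j(\xi))-g_k(\epsilon_j)\big],\qquad\eta_k=\|g_k'f\|_*,\qquad r_k=\|g_k'\|_{L^2(f)} .
\]
Then $\hat\rho\propto e^{-U_1-U_2}\rho_f$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:split}
D_{KL}(\rho_f\|\hat\rho)=\log\rho_f[e^{-U_1-U_2}]+\rho_f[U_1+U_2]\le\Lambda_1+\Lambda_2,
\end{equation}
where $\Lambda_k=\frac12\log\rho_f[e^{-2U_k}]+\rho_f[U_k]\ge0$. Let $\rho^{k,\tau}\propto e^{-\tau U_k}\rho_f$. Taylor's formula in $\tau$ gives
\begin{equation}\label{eq:taylor}
\Lambda_k=\frac12\int_0^2(2-\tau)\operatorname{Var}_{\rho^{k,\tau}}(U_k)\,d\tau\le\int_0^2\rho^{k,\tau}[U_k^2]\,d\tau .
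\end{equation}
Each measure $\rho^{k,\tau}$ involves only one learned loss, and that loss is independent of the noise to which it is applied.

We treat $k=1$, as the other case is symmetric. Let $\mathcal G$ be generated by $(\epsilon_j)_{j\in J_2}$ and the particle drawn for $J_2$. Both $g_1$ and the measure
\[
\pi(d\xi)\propto e^{H_2(\xi)}\rho_0(d\xi),\qquad e^{H_2}=\prod_{j\in J_2}\frac{f(\epsilon_j-h_j)}{f(\epsilon_j)},
\]
are $\mathcal G$-measurable, and $(\epsilon_j)_{j\in J_1}$ is independent of $\mathcal G$. Conditionally on $\mathcal G$, the measure $\rho^{1,\tau}$ has the form \eqref{eq:gibbs}, with this $\pi$, with $J=J_1$, and with $\phi=-\log f+\tau g_1$.

For $|u|\le R$, the function $f(\cdot+u)/f$ has bounded $C^\alpha$ norm by \eqref{eq:ratio}. Therefore
\[
|\E[g_1'(\epsilon-u)w(\epsilon)]|=\Big|\int g_1'f\cdot w(\cdot+u)\frac{f(\cdot+u)}f\Big|\lesssim\eta_1\|w\|_\alpha .
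\]
This is \eqref{eq:weak} for $a=g_1$. By \eqref{eq:G} it also implies $|G_{g_1}(u)|\lesssim\eta_1u^2$. Since $\|\phi'\|_\alpha\le5L$, there is a constant $c_1>0$ such that $\phi$ is admissible for all $\tau\in[0,2]$ whenever $\eta_1\le c_1$. Moreover,
\[
V(u)\le u^2\sup_{|z|\le R}\E g_1'(\epsilon-z)^2\lesssim u^2r_1^2 .
\]
On the event $\{\eta_1\le c_1\}$, Lemmas~\ref{lem:conc} and~\ref{lem:cavity} and \eqref{eq:taylor} now give
\begin{equation}\label{eq:conditional}
\E[\Lambda_1\,|\,\mathcal G]\lesssim K_\pi r_1^2+K_\pi^2\eta_1^2 .
\end{equation}

To bound $K_\pi$, write
\[
\log\frac1{\pi(\Xi_*)}=\log\int e^{H_2}d\rho_0-\log\int_{\Xi_*}e^{H_2}d\rho_0 .
\]
The first integral has expectation one, so the positive part of its logarithm is bounded in $\LP$. The second is controlled by \eqref{eq:evidence}, applied with the prior $\rho_0$ and the loss $-\log f$. Hence $\E K_\pi^2\lesssim K_*^2$.

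By Pinsker's inequality and \eqref{eq:split},
\[
\TV(\hat\rho,\rho_f)\le\sum_{k=1}^2\Big(\sqrt{\Lambda_k}\,\mathbf 1_{\{\eta_k\le c_1\}}+\eta_k/c_1\Big).
\]
We take expectations and use \eqref{eq:conditional}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:score}. The result is
\[
\E\,\TV(\hat\rho,\rho_f)\lesssim\sqrt{K_*}\,r_D+K_*\eta_D=\sqrt{K_*}\,t^\alpha+\lambda_D\frac{K_*}{\sqrt D}+K_*t^{2\alpha}.
\]
By \eqref{eq:regime}, the last term is at most the first. This proves \eqref{eq:fixed}.

Finally, $\Xi_*$ contains the cell of $\xi^*$. If $\xi^*\sim\rho_0$, then $\E K_*-K$ is at most the entropy of the partition, which is at most $K$. As $\Delta$ is increasing and concave, \eqref{eq:average} follows.
\end{proof}

The theorem compares two distributions computed from the same data, so it applies to all credible sets at once. Suppose that $\xi^*\sim\rho_0$ and that a set $S$ is chosen in any measurable way from $d$ and $\hat\rho$. The conditional probability that $S$ contains $\xi^*$ is $\rho_f(S)$, and $\E|\hat\rho(S)-\rho_f(S)|\le C\Delta(K)$.

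\section{Optimality of the approximation}

Both terms of $\Delta(K)$ are necessary. The second reflects the difficulty of estimating a score. The first reflects the confounding of many small signals with a slightly larger noise variance, an effect known from variance estimation \cite{wang}. We need the following inequality from \cite{kontorovich}, for which we include a short proof.

\begin{lemma}\label{lem:bernoulli}
Two products of Bernoulli distributions with mean vectors $p$ and $q$ are at total variation distance at least $c\min\{1,|p-q|\}$, where $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
By discarding coordinates, it suffices to treat $0<\gamma=|p-q|\le\sqrt2$. Let $v=(p-q)/\gamma$ and $0<\lambda\le1/2$. The characteristic function of the first product at $\lambda v$ is $\chi_p=\prod_j(1+p_j(e^{i\lambda v_j}-1))$. The derivative of the logarithm of the $j$th factor with respect to $p_j$ is $i\lambda v_j+O(\lambda^2v_j^2)$. Thus $\chi_p/\chi_q=\exp(i\lambda\gamma+O(\lambda^2\gamma))$. Also $|\chi_q|^2\ge1-\lambda^2/4$. For a small fixed $\lambda$ we obtain $2\TV\ge|\chi_p-\chi_q|\ge c\gamma$.
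\end{proof}

\begin{theorem}\label{thm:lower}
For every $\alpha>0$ and $R>0$ there are $L_0,B_0,D_0$ and $c>0$ with the following property. For all $D\ge D_0$ and $K\ge1$, there are a forward map satisfying Assumption~\ref{as:model} and a prior such that every possibly randomized method $d\mapsto\hat\rho$ satisfies
\[
\sup_{f\in\mathcal N(\alpha,L_0,B_0)}\E\,\TV(\hat\rho,\rho_f)\ge c\min\Big\{1,\ \frac K{\sqrt D}+\sqrt K\,D^{-\frac\alpha{2\alpha+3}}\Big\},
\]
where $\xi^*$ is drawn from the prior.
\end{theorem}

\begin{proof}
We give one example for each term, and use the example with the larger bound. Fix a smooth, even, positive density $f_0$ that is constant on $[-3,3]$ and proportional to $e^{-|x|}$ for $|x|\ge4$. All ratios $f_0^{(i)}/f_0$ are bounded. In both examples
\[
\F(\xi)=\delta\xi,\qquad\delta=\tfrac12\sqrt{K'/D},
\]
with $K'\le K$ and $\Xi\subseteq[-1,1]^D$. The range has diameter at most $\sqrt K$, and $\delta\to0$ uniformly in $K$ as $D\to\infty$. Thus Assumption~\ref{as:model} holds with one cell for large $D$. We write $\bar f=\frac12[f(\cdot-\delta)+f(\cdot+\delta)]$.

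\emph{The second term.} Let $K'=\min\{K,t^{-2\alpha}\}$, and let $\rho_0$ be uniform on $\{-1,1\}^D$. Then $\delta\le t^{3/2}$, so $\delta\le t/20$ for large $D$. The data are i.i.d.\ with density $\bar f$, and $\rho_f$ is a product measure with
\[
\rho_f(\xi_j=1)=p_f(d_j),\qquad p_f(x)=\frac{f(x-\delta)}{f(x-\delta)+f(x+\delta)} .
\]
Choose a smooth function $b$ supported in $[1/4,3/4]$, with $\int b=0$ and $b'=1$ on $[0.4,0.6]$. For a small constant $a>0$ and $\omega\in\{0,1\}^{1/t}$, let
\[
f_\omega(x)=f_0(x)+a\,t^{\alpha+1}\sum_{k=0}^{1/t-1}\omega_k\,b\Big(\frac{|x|-1}t-k\Big).
\]
These densities belong to $\mathcal N(\alpha,L_0,B_0)$ for suitable $L_0,B_0$. By the Varshamov--Gilbert bound \cite[Chapter~2]{tsybakov}, there is a set of at least $2^{1/(8t)}$ vectors $\omega$ with pairwise Hamming distances at least $1/(8t)$. Also
\[
D_{KL}(\bar f_\omega^{\otimes D}\|\bar f_0^{\otimes D})\le D\int\frac{(f_\omega-f_0)^2}{f_0}\le Ca^2Dt^{2\alpha+2}\le Ca^2/t .
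\]
For small $a$ and large $D$, Fano's inequality shows that every test among these vectors has average error probability at least $1/2$.

Let $I_k=1+t(k+[0.45,0.55])$. For $x\in I_k$, we have $f_\omega(x+\delta)-f_\omega(x-\delta)=2a\delta t^\alpha\omega_k$. Hence $|p_{f_\omega}-p_{f_{\omega'}}|\ge c\delta t^\alpha$ on $I_k$ whenever $\omega_k\ne\omega_k'$. Under each $\omega$, Chebyshev's inequality shows that every $I_k$ contains at least $cDt$ data points, except on an event of probability at most $C/(Dt^2)\le1/4$. Outside this event, Lemma~\ref{lem:bernoulli} gives
\[
\TV(\rho_{f_\omega},\rho_{f_{\omega'}})\ge c\sqrt{K'}\,t^\alpha
\]
for all distinct vectors in our set. Consider the test that selects the $\rho_{f_\omega}$ nearest to $\hat\rho$. For some $\omega$, with probability at least $1/4$, this test errs and the separation holds. In that case $\TV(\hat\rho,\rho_{f_\omega})$ is at least half the separation. The resulting lower bound is $c\min\{1,\sqrt K\,t^\alpha\}$.

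\emph{The first term.} Let $K'=\min\{K,\sqrt D\}$. Let $\rho_0$ put mass $1/2$ at $0$ and spread the rest uniformly over $\{-1,1\}^D$. The posterior log-odds of $\{\xi\ne0\}$ are
\[
O_f=\sum_{j=1}^D\log\frac{\bar f(d_j)}{f(d_j)} .
\]
Let $f_1=f_0+\theta f_0''$ with $\theta=a/\sqrt D$. For small $a$, this density is in the class, after enlarging $L_0,B_0$ if necessary. Also $D_{KL}(f_1^{\otimes D}\|f_0^{\otimes D})\le Ca^2$, so we may assume that $\TV(f_0^{\otimes D},f_1^{\otimes D})\le1/2$.

Suppose that $d\sim f_0^{\otimes D}$. The terms of $O_{f_0}$ are $O(\delta^2)$ and have mean $O(\delta^4)$. Since $D\delta^4\le1$, we have $\E O_{f_0}^2\le C$. Taylor expansion gives, uniformly in $x$,
\[
\log\frac{\bar f_1}{f_1}-\log\frac{\bar f_0}{f_0}=\frac{\theta\delta^2}2\Big[\frac{f_0''''}{f_0}-\Big(\frac{f_0''}{f_0}\Big)^2+O(\theta+\delta^2)\Big].
\]
The leading expression in brackets is bounded and has mean $-\int(f_0'')^2/f_0<0$. For large $D$, there is therefore an event $\mathcal E$ of $f_0^{\otimes D}$-probability at least $3/4$ on which $|O_{f_0}|\le C$ and $|O_{f_1}-O_{f_0}|\asymp\theta\delta^2D\asymp K'/\sqrt D$. On $\mathcal E$ we have $\TV(\rho_{f_0},\rho_{f_1})\ge cK'/\sqrt D$.

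Under noise $f_i$, the marginal density of $d$ is at least $\frac12f_i^{\otimes D}$. By the triangle inequality, the sum of the expected errors under $f_0$ and $f_1$ is at least
\[
\frac12\int_{\mathcal E}\TV(\rho_{f_0},\rho_{f_1})\min\{f_0^{\otimes D},f_1^{\otimes D}\}\ge c\,\frac{K'}{\sqrt D}=c\min\Big\{1,\frac K{\sqrt D}\Big\}.\qedhere
\]
\end{proof}

The first example also shows why Algorithm~\ref{alg} adjusts the shape of the loss as well as its scale.

\begin{proposition}\label{prop:weight}
Let $f$ satisfy Assumption~\ref{as:noise}. Let $\phi$ have a Lipschitz derivative, and suppose that $\psi_f$ is not a multiple of $\phi'$. Take $\rho_0$ uniform on $\{-1,1\}^D$ and $\F(\xi)=\xi/(2\sqrt D)$, so that $K=1$. Let $\rho_W$ be the Gibbs posterior with loss $\sum_j\phi(d_j-\F_j(\xi))$ and weight $W$. There is $c=c(f,\phi)>0$ such that, for every $\overline W<\infty$,
\[
\mathbb P\Big(\inf_{0\le W\le\overline W}\TV(\rho_W,\rho_f)\ge c\Big)\to1\qquad\text{as }D\to\infty .
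\]
\end{proposition}

\begin{proof}
Put $\delta=1/(2\sqrt D)$. Both posteriors are products. Their $j$th log-odds are $2\delta W\phi'(\epsilon_j)+o(\delta)$ and $2\delta\psi_f(\epsilon_j)+o(\delta)$, uniformly in $j$ and $W\le\overline W$. Since $\E\epsilon^2<\infty$, we have $\delta\max_j|\epsilon_j|\to0$ in probability, so the log-odds are uniformly small. By the law of large numbers, the squared distance between the two mean vectors converges in probability to $\frac1{16}\|W\phi'-\psi_f\|_{L^2(f)}^2$, uniformly in $W\le\overline W$. This limit is bounded away from zero over all real $W$. Lemma~\ref{lem:bernoulli} finishes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

In this section, $\xi^*$ is drawn from the prior.

\subsection{Finitely many parameters}

Let $\Xi\subset\R^M$ be bounded, and let the $\F_j$ have a common Lipschitz constant. This covers models with finitely many coefficients and uniformly bounded measurement functionals, of the kind considered in \cite{zou}. Covering $\Xi$ by sets of diameter of order $D^{-1/2}$ gives $K\le CM\log D$, where $C$ now also depends on the Lipschitz constant and the diameter of $\Xi$. Under Assumption~\ref{as:noise} with $\alpha>3/2$, the error tends to zero whenever $M\log D=o(\sqrt D)$. The parameters need not be identifiable.

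\subsection{Point measurements of a PDE solution}

Let $\Omega\subset\R^n$ be a cube, and let $\F_j(\xi)=u(x_j,\xi)$ for arbitrary points $x_j\in\Omega$. We assume that $\xi\mapsto u(\cdot,\xi)$ is a measurable map into $H^\sigma(\Omega)$, where $\sigma>n/2$. This is the usual Sobolev condition for point values to be defined.

\begin{corollary}
Let Assumption~\ref{as:noise} hold with $\alpha\ge3/2$, and let $\rho_0$ be any prior. Let $\Xi_S=\{\xi:\|u(\cdot,\xi)\|_{H^\sigma}\le S\}$ have positive prior mass, and run Algorithm~\ref{alg} with the prior conditioned on $\Xi_S$. Then
\[
\E\,\TV(\hat\rho,\rho_f)\le C_S\,\Delta\big(D^{\frac n{2\sigma+n}}\big)+2\rho_0(\Xi\setminus\Xi_S),
\]
where $C_S$ depends only on $S,\sigma,\Omega,\alpha,L,B$. In particular, the error tends to zero if $S\to\infty$ sufficiently slowly with $D$.
\end{corollary}

\begin{proof}
The ball of radius $S$ in $H^\sigma(\Omega)$ is bounded in the supremum norm. For $0<\delta\le1$, it can be covered by $\exp(C_S\delta^{-n/\sigma})$ sets of diameter $\delta$ in that norm \cite{birman}. With $\delta=D^{-\sigma/(2\sigma+n)}$, Assumption~\ref{as:model} holds on $\Xi_S$ with $K\le C_SD^{n/(2\sigma+n)}$. Conditionally on $\xi^*\in\Xi_S$, Theorem~\ref{thm:upper} bounds the expected distance from $\hat\rho$ to $\rho_f(\cdot\,|\,\Xi_S)$. The complementary event has probability $\rho_0(\Xi\setminus\Xi_S)$. The distance from $\rho_f(\cdot\,|\,\Xi_S)$ to $\rho_f$ is $\rho_f(\Xi\setminus\Xi_S)$, whose expectation is the same number. The last assertion follows from $n/(2\sigma+n)<1/2\le2\alpha/(2\alpha+3)$.
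\end{proof}

For instance, consider a well-posed advection--diffusion problem in dimension $n\le3$, with Lipschitz elliptic diffusivity, bounded advection field and square integrable source. The solution belongs to $H^2$ on every compactly contained cube \cite[Theorem~8.8]{gilbarg}. The corollary then applies to every prior on the three unknown fields, with no stability estimate for the inverse problem. If $n=2$, $\alpha\ge3$ and the $H^2$ norms are uniformly bounded, the error is $O(D^{-1/6})$. Theorem~\ref{thm:lower} concerns the worst case under Assumption~\ref{as:model}, so we do not claim that this rate is optimal for a particular PDE.

\subsection{Symmetric noise with no known regularity}\label{sec:dither}

The need to know $\alpha$ and $L$ can be removed by perturbing the data. Fix $\tau>0$ and let $d_j'=d_j+\tau\zeta_j$, where the $\zeta_j$ are independent standard logistic variables generated by the user.

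\begin{corollary}
Let Assumption~\ref{as:model} hold, and let the noise be i.i.d.\ with any symmetric law that has a finite fourth moment. Apply Algorithm~\ref{alg} to $d'$ with $\alpha=2$ and a sufficiently large $L$ that depends only on $\tau$. If $\rho'$ is the exact posterior of $\xi^*$ given $d'$, then
\[
\E\,\TV(\hat\rho,\rho')\le C\big(KD^{-1/2}+\sqrt K\,D^{-2/7}\big),
\]
where $C$ depends only on $\tau$, $R$ and a bound on the fourth moment.
\end{corollary}

\begin{proof}
The density $q$ of $\tau\zeta_j$ satisfies $|q^{(i)}|\le C_i\tau^{-i}q$. These inequalities are preserved by convolution with a probability measure. The density $f$ of $\epsilon_j+\tau\zeta_j$ therefore satisfies Assumption~\ref{as:noise} with $\alpha=2$ and $L=L(\tau)$. Apply Theorem~\ref{thm:upper}.
\end{proof}

This version takes no information about the noise as input, and it covers Gaussian and discrete noise. Its target is the posterior given the perturbed data.

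\section{Conclusion}

We have determined the worst-case cost of not knowing the noise density, up to a logarithm at $\alpha=3/2$, for bounded forward maps and i.i.d.\ symmetric noise satisfying Assumption~\ref{as:noise}. The optimal order is attained by a Gibbs posterior whose weighted loss is computed from the data. The information needed from the pilot posteriors is one particle from each, which gives an answer in this setting to the two questions raised in \cite{zou}.

The results are statistical. They assume exact draws from the pilot posteriors, and they do not bound the cost of sampling or of minimizing \eqref{eq:objective}. Skewed, heteroscedastic and correlated noise are not covered.

\end{document}
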